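# Limits of design-based estimation with multiple key-intervention units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network experiments are often used to learn how outcomes respond to the proportion of a unit's close contacts who are treated. Chattopadhyay, Imai, and Zubizarreta define such dose-response estimands through stochastic interventions on multiple key-intervention units, and study their estimation under a given design. We determine how much can be gained by changing both the design and the estimator. We consider one known network with $n$ treatment-eligible units, a fixed proportion of which is treated, and $m$ bounded outcomes, each depending on $r$ key-intervention units.

Our results cover contrasts between any two fixed doses other than the pair $\{0,1\}$. Among networks in which no eligible unit has more than six times the average degree, the worst minimax mean squared error is of exact order $\min\{1,r^2/(n\log r)\}$ when $r$ and $n/r$ are large. Yet on all these networks either mean alone can be estimated with mean squared error $O(r/n)$, and so can the contrast under stratified interference. For stratified interference on random networks with $\log m\ll r$ and $1\ll n/r\ll m$, we find the exact asymptotic minimax risk. It equals $Vr/n$, where $V$ solves a testing problem for Poisson distributions.

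## 1 Introduction

In many social experiments, a unit's outcome responds to the treatments of several known contacts. A natural quantity to report is then the average outcome when a given proportion of those contacts is treated. We call this proportion the *dose*.

Chattopadhyay, Imai, and Zubizarreta (2023), henceforth CIZ, formalize this quantity as a stochastic intervention on multiple key-intervention units. Their definition allows it to matter which contacts are treated. To obtain an estimable variance for the Horvitz–Thompson estimator, they add a stratified interference assumption, under which only the number of treated contacts matters.

Their analysis takes the design as given. It leaves open how precisely these estimands can be learned, and whether stratified interference affects the attainable precision.

In this paper, we answer these questions by bounding the risk of all designs and all estimators. We work with one known network, $n$ intervention units, a fixed proportion treated, and $m$ bounded outcomes that each depend on $r$ key-intervention units (Section 3). The doses are held fixed, and $r$ and $n/r$ are large.

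First, we drop stratified interference (Section 4.2). Call a network *balanced* if no intervention unit has more than six times the average degree. For two doses other than the pair $\{0,1\}$, the worst minimax risk of their contrast over balanced networks is of order
$$\min\{1,\ r^2/(n\log r)\}.$$
Each of the two means has risk $O(r/n)$ on every balanced network, and so does the contrast under stratified interference. The assumption can therefore be worth a factor of $r/\log r$ in mean squared error.

Second, we retain stratified interference and determine the leading constant on random networks with $\log m\ll r$ and $1\ll n/r\ll m$ (Section 4.3). The number of units that can receive prescribed doses simultaneously has a sharp threshold, which is described by a Poisson testing problem. The optimal design relies on overlap between key sets.

For comparison, under complete randomization no estimator of a contrast is consistent once $r$ exceeds a constant multiple of $\log m$ (Section 4.1).

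**Related literature.** The closest upper bound is that of the conflict graph design of Kandiros et al. (2024), which samples desired exposures and then resolves conflicts among them. We borrow this scheme. Their estimands contrast two fixed neighborhood configurations. If one configuration is first drawn for each unit and dose, their guarantee becomes $O(r^2/n)$ on balanced networks, ignoring the treatment budget. We improve this by a factor of $\log r$ and show that no further uniform improvement is possible.

Kandiros, Harshaw, and Sävje (2026) develop minimax theory for contrasts of fixed configurations. The pair $\{0,1\}$ is such a contrast. We include it for completeness and claim no novelty for it.

Karwa and Airoldi (2026) give a minimax framework for general exposure mappings and linear estimands. Our Lemma A1 is of the same kind as their sampling-rank bound. At dose 1, our single-dose design treats a union of sampled neighborhoods, as their lit-ball design does. They also study nearby doses in the random bipartite model of Section 4.3, where they show that bounds based on pairwise conflicts understate the risk. To our knowledge, neither the rate $r^2/(n\log r)$ nor an exact constant for separated doses has been obtained before.

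Designs that control the exposures of focal units include those of Saint-Jacques et al. (2019) and Cai, Zhang, and Airoldi (2023). Without interference, sharp minimax constants are given by Sudijono, Dobriban, and Tchetgen Tchetgen (2026).

## 2 Effects of treating a proportion of close friends

### 2.1 Background

CIZ reanalyze the school experiment of Paluck, Shepherd, and Aronow (2016), in which half of the eligible students in each treated school were assigned to an anti-conflict program. They use each student's close friends as key-intervention units and estimate mean outcomes at the doses $0.1,0.3,\dots,0.9$. Their Theorem A8 gives the variance of the corresponding Horvitz–Thompson estimator.

### 2.2 Motivating questions

Complete randomization places most students near dose $0.5$, so other doses are seldom observed. An investigator planning a similar study may ask how much a different design with the same budget could improve precision. The investigator may also doubt that friends are interchangeable and ask what this doubt costs. Our answers concern large key sets, and we do not reanalyze the school data.

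## 3 Methodological framework

### 3.1 Setup and notation

We consider a single cluster with intervention units $i=1,\dots,n$ and target units $j=1,\dots,m$. Unit $j$ has a known set $N_j$ of $r$ key-intervention units. We write $\mathcal N=(N_1,\dots,N_m)$ and
$$\varepsilon=\max_i \frac{|\{j:i\in N_j\}|}{m}\ \ge\ \frac rn .$$
The network is *balanced* if $\varepsilon\le 6r/n$. Any larger constant could replace 6.

As in Assumption 5 of CIZ, a fixed proportion $p\in(0,1)$ is treated. The assignment $A$ thus lies in $\Omega=\{a\in\{0,1\}^n:\sum_i a_i=pn\}$. We assume $r\le\min(p,1-p)n$. The potential outcomes $Y_j(a)\in[-1,1]$ are fixed, and we observe $Y_j^{\rm obs}=Y_j(A)$.

**Assumption 1 (Key-set interference).** On $\Omega$, $Y_j(a)$ depends only on $a_{N_j}$.

**Assumption 2 (Stratified interference).** On $\Omega$, $Y_j(a)$ depends only on $\sum_{i\in N_j}a_i$.

Assumption 2 is Assumption 8 of CIZ restricted to $\Omega$, and it implies Assumption 1.

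### 3.2 Estimands

Unit $j$ *receives dose* $q$ if exactly $qr$ members of $N_j$ are treated. We take the stochastic intervention to be complete randomization conditioned on this event. On $N_j$ it induces the uniform distribution $u_{j,q}$ over patterns with $qr$ ones. Under Assumption 1, the estimand of CIZ is
$$\tau(q)=\frac1m\sum_{j=1}^m \mathbb E_{u_{j,q}}Y_j .$$

We fix distinct doses $q_1,\dots,q_D\in[0,1]$ and nonzero coefficients $\lambda_1,\dots,\lambda_D$, and study
$$\theta=\sum_{d=1}^D\lambda_d\,\tau(q_d).$$
Throughout, $pn$ and all $q_dr$ are integers. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $p$, the doses, and the coefficients unless stated otherwise.

### 3.3 Minimax risk

A design is any distribution on $\Omega$. An estimator is any function of the assignment, the observed outcomes, and the design's auxiliary randomness. Both may depend on $\mathcal N$. We define
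$$R_{\rm key}(\mathcal N)=\inf_{\text{design},\,\hat\theta}\ \sup_Y\ \mathbb E(\hat\theta-\theta)^2,$$
where $Y$ ranges over outcomes satisfying Assumption 1. The risk $R_{\rm str}(\mathcal N)$ is defined in the same way under Assumption 2.

## 4 Design-based limits

All proofs are in the Supplementary Materials.

### 4.1 Risk under complete randomization

Let $\mathrm{KL}(q\|p)$ denote the Kullback–Leibler divergence between Bernoulli distributions.

**Proposition 4.1 (Complete randomization).** Suppose $q_d\ne p$, and put $\kappa=\mathrm{KL}(q_d\|p)$. Under complete randomization, on any network, every estimator has maximum risk under Assumption 2 at least
$$\lambda_d^2\left(\frac{1-e^{-\kappa r}}{1+\sqrt{me^{-\kappa r}}}\right)^2 .$$

The risk is thus bounded away from zero when $r\ge(\log m)/\kappa$. In that range, consistency requires a different design.

### 4.2 Risk without stratified interference

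**Theorem 4.2 (Worst-case minimax risk).** Exclude the case $D=1$, $q_1=p$. If $r\ge C$ and $n\ge Cr$, then
$$
\sup_{\mathcal N\text{ balanced}}R_{\rm key}(\mathcal N)\asymp
\begin{cases}
r/n & \text{if } D=1,\\
\min\{1,\ r^2/(n\log r)\} & \text{if } D\ge2 \text{ and the doses do not include both 0 and 1},\\
\min\{1,\ r^2/n\} & \text{if the doses include both 0 and 1}.
\end{cases}
$$
The supremum allows any $m$. On every network, balanced or not, the respective upper bounds $C\varepsilon$, $Cr\varepsilon/\log r$, and $Cr\varepsilon$ hold.

In the second case, consistent estimation is possible uniformly over balanced networks exactly when $r=o(\sqrt{n\log n})$.

The lower bound uses key sets that overlap in blocks of about $\log r$ units. Such a block is large enough to reveal which dose generated it. Two units sharing a block then cannot both receive typical patterns for different doses.

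The upper bound shows that smaller overlaps are harmless. Suppose all doses are below 1. The design has a tolerance $h$ and a sample size $s=\lfloor h/(2Dr\varepsilon)\rfloor$.

1. Draw $T=Ds$ target units $J_1,\dots,J_T$ independently and uniformly, $s$ for each dose. Write $N^t=N_{J_t}$, and let $B_t=N^t\cap\bigcup_{v\ne t}N^v$ be the shared part of $N^t$.
2. Leave all shared units untreated. If $|B_t|<h$, treat a uniformly chosen subset of $N^t\setminus B_t$ of the size that the dose of draw $t$ requires. Otherwise leave $N^t$ untreated.
3. Assign the units outside the drawn key sets so that $pn$ units are treated in total.

Let $g(B)=(1-|B|/h)_+$. For a draw $t$ with dose $q$, define
$$w_j(a)=\mathbb E\left[g(B_t)\,\frac{\mathbb 1(a_{B_t}=0)}{u_{j,q}\{a':a'_{B_t}=0\}}\ \Big|\ J_t=j\right],$$
where the integrand is zero if $|B_t|\ge h$. We estimate $\tau(q)$ by
$$\hat\tau(q)=\frac1s\sum_{t\text{ with dose }q}\frac{g(B_t)\,Y^{\rm obs}_{J_t}}{\max\{w_{J_t}(A),\,e^{-h}\}},\tag{1}$$
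with $h$ a small multiple of $\log r$.

Given $B_t$, the pattern on $N^t$ can be far from $u_{j,q}$. After averaging over the location of $B_t$, however, it is close to $u_{j,q}$, so $w_j$ is nearly constant. This permits a sample larger by a factor of $\log r$ than the one obtained by forbidding overlap.

Under stratified interference, the tolerance can be of order $r$.

**Proposition 4.3 (Comparison with stratified interference).** If the doses do not include both 0 and 1, then $R_{\rm str}(\mathcal N)\le C\varepsilon$ on every network.

In the second case of Theorem 4.2, with $n\ge r^2$, there is therefore a balanced network on which $R_{\rm key}\ge c\,(r/\log r)R_{\rm str}$.

### 4.3 Exact risk under stratified interference

For $L\in(0,\infty)^D$, let $X$ have independent coordinates $X_d\sim\text{Poisson}(L_d)$, and let $e_d$ be the $d$th unit vector. Define $\mathcal L$ as the set of $L$ for which some $\varphi:\mathbb N_0^D\to[0,1]$ satisfies
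$$\mathbb E\varphi(X)=p,\qquad \mathbb E\varphi(X+e_d)=q_d\quad(d=1,\dots,D).\tag{2}$$
Put
$$V=\inf_{L\in\mathcal L}\ \sum_{d=1}^D\frac{\lambda_d^2}{L_d}.$$

**Assumption 3 (Random key sets).** The sets $N_1,\dots,N_m$ are independent uniform $r$-subsets, and $n\to\infty$ with $r/n\to0$, $mr/n\to\infty$, and $(\log m)/r\to0$.

For $m=n$, this is the range $\log n\ll r\ll n$. The potential outcomes may depend on the realized network.

**Theorem 4.4 (Exact asymptotic minimax risk).** Suppose Assumption 3 holds and the doses do not include both 0 and 1. Then
$$\frac nr\,R_{\rm str}(\mathcal N)\ \xrightarrow{P}\ V .$$
The constant $V$ is finite, and it is positive unless $D=1$ and $q_1=p$.

To interpret (2), sample $L_dn/r$ target units for each dose $q_d$. Count how many sampled key sets of each dose contain a given intervention unit. This count is approximately distributed as $X$ for a typical intervention unit, and as $X+e_d$ for a member of a key set sampled for dose $q_d$. Treating a unit with count $x$ with probability $\varphi(x)$ then meets the budget and every dose on average.

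The next result shows that these averages can be made exact, and that no other assignment rule serves asymptotically more units.

**Proposition 4.5 (Sharp threshold for simultaneous doses).** Let Assumption 3 hold. Fix $L\in(0,\infty)^D$ and put $s_d=\lfloor L_dn/r\rfloor$. Call a tuple of disjoint sets of target units $S_1,\dots,S_D$, with $|S_d|=s_d$, *feasible* if some $a\in\Omega$ gives dose $q_d$ to all of $S_d$ for every $d$.

(a) If $L=(1-\delta)L'$ with $L'\in\mathcal L$ and $0<\delta<1$, then any fixed tuple is feasible with probability at least $1-Cne^{-cr}$ for large $n$. Here $c$ and $C$ may also depend on $L'$ and $\delta$.

(b) If $L\notin\mathcal L$, then with probability tending to one no tuple is feasible.

For a single mean $\tau(q)$ with $q>p$, we have $V=1/L^*$. Here $L^*$ is the largest $L$ at which the most powerful level-$p$ test of $\text{Poisson}(L)$ against $1+\text{Poisson}(L)$ has power at least $q$. By the Neyman–Pearson lemma, this power is $\min_{k\in\mathbb N_0}\{kp+\mathbb E(X-k)_+\}/L$.

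**Table 1.** Number of units that can receive dose $q$ when $p=1/2$, in multiples of $n/r$.

| Dose $q$ | 0.7 | 0.9 | 1 |
|---|---|---|---|
| Optimal design, $L^*$ | 3.87 | 0.89 | $\log2\approx0.69$ |
| Upper limit with pairwise disjoint key sets, $p/q$ | 0.71 | 0.56 | 0.50 |

At dose $0.7$, insisting on disjoint key sets loses more than a factor of five. The value $\log 2$ at dose 1 comes from the occupancy calculation behind the associative memory of Willshaw, Buneman, and Longuet-Higgins (1969).

## 5 Concluding remarks

CIZ use stratified interference to identify variances. For contrasts between doses, we showed that it can also change the best attainable rate, by a factor of $r/\log r$ on some balanced networks. Under that assumption, we also found the best attainable constant on random networks.

Our results require known key sets of equal size and fixed doses. They do not address confidence intervals or the cost of computing the weights in (1). We also leave open the exact constant under Assumption 1 alone, and the rate for the single dose $q=p$.

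## References

Barthe, F., Cordero-Erausquin, D., Ledoux, M., and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, C., Zhang, X., and Airoldi, E. M. (2023). Independent-set design of experiments for estimating treatment and spillover effects under network interference. arXiv:2312.04026.

Chattopadhyay, A., Imai, K., and Zubizarreta, J. R. (2023). Design-based inference for generalized network experiments with stochastic interventions. arXiv:2312.03268.

Hodges, J. L., and Lehmann, E. L. (1982). Minimax estimation in simple random sampling. In *Statistics and Probability: Essays in Honor of C. R. Rao*. North-Holland.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

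Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kandiros, V., Pipis, C., Daskalakis, C., and Harshaw, C. (2024). The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

Karwa, V., and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Maekawa, M. (1985). A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. *ACM Transactions on Computer Systems*, 3, 145–159.

Paluck, E. L., Shepherd, H., and Aronow, P. M. (2016). Changing climates of conflict: A social network experiment in 56 schools. *Proceedings of the National Academy of Sciences*, 113, 566–571.

Saint-Jacques, G., Varshney, M., Simpson, J., and Xu, Y. (2019). Using ego-clusters to measure network effects at LinkedIn. arXiv:1903.08755.

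Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Willshaw, D. J., Buneman, O. P., and Longuet-Higgins, H. C. (1969). Non-holographic associative memory. *Nature*, 222, 960–962.

# Supplementary Materials

## A Proofs of propositions and theorems

We use three standard inequalities.

- *Hoeffding (1963).* Sample $t$ numbers without replacement from a population in $[0,1]$ with mean $\mu$. For $x>\mu$, their mean is at least $x$ with probability at most $e^{-t\,\mathrm{KL}(x\|\mu)}\le e^{-2t(x-\mu)^2}$. The same holds for the lower tail.
- *Azuma–Hoeffding.* A martingale with $t$ increments bounded by $K$ moves by more than $x$ with probability at most $2e^{-x^2/(2tK^2)}$.
- *Efron–Stein* (Boucheron et al. 2013, Theorem 3.1). Let $F$ and $F_1,\dots,F_T$ be bounded functions of independent $J_1,\dots,J_T$, with $F_v$ not depending on $J_v$. Then $\operatorname{Var}F\le\sum_v\mathbb E(F-F_v)^2$.

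### A.1 Proof of Proposition 4.1

The following lemma uses the beta prior of Hodges and Lehmann (1982).

**Lemma A1.** Let $y\in\{-1,1\}^M$ have mean $\bar y$. Suppose the data depend on $y$ only through its entries in a set $S$ chosen independently of $y$.

(a) For each $\alpha>0$ there is a prior under which the Bayes risk for $\bar y$, given $S$, is at least
$$\Big(1-\frac{|S|}M\Big)^2\frac{\alpha}{(\alpha+1)(\alpha+|S|)}.$$

(b) If $\mathbb E|S|\le s$ and $0<s\le M$, every estimator has maximum risk at least $(1-s/M)^2/(1+\sqrt s)^2$.

*Proof.* Given $\mu$, let the entries be independent with mean $\mu$, where $(1+\mu)/2\sim\text{Beta}(\alpha/2,\alpha/2)$. Then $\operatorname{Var}\mu=1/(\alpha+1)$. The posterior mean of $\mu$ is $\sum_{j\in S}y_j/(\alpha+|S|)$, whose variance is $|S|/\{(\alpha+1)(\alpha+|S|)\}$. The expected posterior variance of $\mu$ is therefore $\alpha/\{(\alpha+1)(\alpha+|S|)\}$.

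Since $\mathbb E(\bar y\mid y_S,\mu)$ is affine in $\mu$ with slope $1-|S|/M$, part (a) follows. The bound in (a) is convex and decreasing in $|S|\in[0,M]$. Jensen's inequality with $\alpha=\sqrt s$ gives (b). ∎

To prove the proposition, let $Y_j=y_j$ at dose $q_d$ and $Y_j=0$ otherwise. By Hoeffding's inequality, the expected number of units receiving dose $q_d$ is at most $me^{-\kappa r}$. Lemma A1(b) gives the result. ∎

### A.2 Proof of Theorem 4.2: lower bounds

*One dose.* Take $m=\lfloor n/r\rfloor$ disjoint key sets, which form a balanced network. The budget allows at most $\rho n/r$ units to receive dose $q=q_1$, where
$$\rho=\min\{p/q,\ (1-p)/(1-q)\}<1.$$
For large $n/r$, Lemma A1(b), applied to the outcomes of Section A.1, gives risk at least $cr/n$.

*Two or more doses: the network.* Label two of the doses so that $q_1<q_2$, choosing 0 and 1 if both are present. Put $\beta_0=1$ if $(q_1,q_2)=(0,1)$, and $\beta_0=2\log(2r)/(q_2-q_1)^2$ otherwise. Let
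$$\beta=\lceil\max(\beta_0,\,3r^2/n)\rceil.$$
For large $r$ and $n/r$, we have $\beta\le r$. Define the integer $G\ge1$ by $(2G-1)\beta\le r<(2G+1)\beta$. Then $r/(3\beta)<G\le r/\beta$, and hence $M=\lfloor n/(3G^2\beta)\rfloor\ge1$.

Form $M$ disjoint $G\times G$ grids whose cells are blocks of $\beta$ intervention units. Create one target unit for each cell. Its key set consists of the $2G-1$ blocks in that cell's row and column, together with $r-(2G-1)\beta<2\beta$ units used by no other key set. This is the grid construction of Maekawa (1985): any two key sets in the same grid share a block.

The construction uses at most $3MG^2\beta\le n$ intervention units. It has $m=MG^2\ge n/(6\beta)$ and maximum degree $2G-1\le r/\beta$, so it is balanced.

*Two or more doses: the outcomes.* Call a block *high* if its treated proportion exceeds $(q_1+q_2)/2$, and *low* otherwise. Let $E_{j1}$ be the event that $j$ receives dose $q_1$ and all its blocks are low. Let $E_{j2}$ be the event that $j$ receives dose $q_2$ and all its blocks are high.

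Put $P_d=u_{j,q_d}(E_{jd})$. For the pair $(0,1)$ we have $P_d=1$. Otherwise, Hoeffding's inequality and a union bound give
$$P_d\ge1-re^{-\beta(q_2-q_1)^2/2}\ge\tfrac12 .$$

Attach signs $y_{k1},y_{k2}$ to grid $k$, and put $\lambda=\min(|\lambda_1|,|\lambda_2|)$. For $j$ in grid $k$, set
$$Y_j=\sum_{d=1}^2\frac{\lambda\,y_{kd}}{2P_d\lambda_d}\,\mathbb 1(E_{jd}).$$
These outcomes lie in $[-1,1]$ and satisfy Assumption 1. The estimand is $\lambda$ times the mean of the $2M$ signs.

No block is both high and low. Hence, under any assignment, at most one sign from each grid enters the data. Lemma A1(b) gives risk at least
$$\frac{\lambda^2}{4(1+\sqrt M)^2}\ge\frac{\lambda^2}{16M}\ge\frac{\lambda^2r^2}{48\,n\beta}\ge c\min\Big\{1,\frac{r^2}{n\beta_0}\Big\}.\qquad∎$$

### A.3 Proof of Proposition 4.3 and of the upper bounds in Theorem 4.2 for $D\ge2$

If the doses include 1 but not 0, exchange the roles of treatment and control. We use the design of Section 4.2 with three choices of $h$, and prove in each case that the risk is at most $Cr\varepsilon/h$.

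If $s=0$, the estimator zero has this risk. Otherwise $s\ge h/(4Dr\varepsilon)$, and it suffices to estimate each $\tau(q_d)$ with mean squared error $C/s$. By the choice of $s$,
$$Tr\varepsilon\le h/2.\tag{3}$$
The drawn key sets cover at most $Tr\le hn/(2r)$ units. For each $h$ used below this is at most $\min(p,1-p)n$, so step 3 of the design is possible.

Fix a dose $q$ and write $u_j=u_{j,q}$. For $|B|<h$, let $u_{j,B}$ be $u_j$ conditioned on $a_B=0$. Given all draws, the patterns on the key sets with $|B_t|<h$ are independent, and those with dose $q$ have laws $u_{J_t,B_t}$. By (3),
$$\gamma_j:=\mathbb E\{g(B_t)\mid J_t=j\}\ge 1-Tr\varepsilon/h\ge\tfrac12 .$$

**Step 1: a variance bound.** Let $Z_j$ be fixed functions of $a_{N_j}$ such that
$$\mathbb E_{u_{j,B}}Z_j^2\le25\quad\text{whenever }|B|<h.\tag{4}$$
Put $z_j(B)=\mathbb E_{u_{j,B}}Z_j$ for $|B|<h$, and $z_j(B)=0$ otherwise, so that $|z_j|\le5$. Sums over $t$ below run over the draws with dose $q$.

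Consider $\Sigma=\sum_t g(B_t)Z_{J_t}(A)$. Given the draws, its variance is at most $25s$, and its mean is
$$F=\sum_tg(B_t)z_{J_t}(B_t).$$

Let $F_v$ be the same expression after deleting draw $v\in\{1,\dots,T\}$, and let $B_t'$ be the resulting shared sets. Then $B_t=B'_t\cup I_t$ with $I_t=N^t\cap N^v$. Hence $|F-F_v|\le5+5Q_v+W_v$, where
$$Q_v=\sum_{t\ne v}\min(1,|I_t|/h),\qquad W_v=\sum_{t\neq v}\mathbb 1(|B_t|<h)\,|z_{J_t}(B_t)-z_{J_t}(B_t')|.$$
Given $J_v$, the terms of $Q_v$ are independent, lie in $[0,1]$, and have total mean at most $1/2$ by (3). Thus $\mathbb EQ_v^2\le1$. The Efron–Stein inequality gives
$$\operatorname{Var}(\Sigma/s)\le\frac Cs\Big(1+\max_v\mathbb EW_v^2\Big).\tag{5}$$

**Step 2: two cases with $W_v=0$.** Take $Z_j=Y_j/\gamma_j$, which satisfies (4).

- Under Assumption 2, choose $h=r\min(1-\max_dq_d,\ p,\ 1-p)$. Every draw with $|B_t|<h$ can then receive its dose.
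- If the doses include both 0 and 1, choose $h=1$, so that $|B|<h$ means $B=\emptyset$.

In both cases $z_j(B)=\mathbb E_{u_j}Y_j/\gamma_j$ for all $|B|<h$. Therefore $\Sigma/s$ is unbiased and $W_v=0$. By (5), this proves Proposition 4.3 and the third upper bound of Theorem 4.2.

**Step 3: an orthogonality lemma.** It remains to prove the second upper bound. Put
$$b=\frac{2}{1-\max_dq_d},\qquad h=\frac{\log r}{4\log(eb)},$$
so that $(eb)^{2h}=\sqrt r$. For large $r$, we have $1-qr/(r-3h)\ge1/b$.

The next lemma is a second-moment calculation for mixtures, in the style of Ingster and Suslina (2003).

**Lemma A2.** Let $u$ be uniform over patterns with $qr$ ones on a set of size $r'\in[r-h,r]$. For $|I|<h$, put
$$\Lambda_I=\frac{\mathbb 1(a_I=0)}{u(a_I=0)}-1.$$
Let $\nu$ be a measure on such sets $I$, with total mass at most $h$ and $\nu\{I:i\in I\}\le h/r$ for every $i$. Then, for large $r$, we have $1+\Lambda_I\le b^h$. Moreover, every function $f$ with $|f|\le1$ satisfies
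$$\mathbb E_u\Big(\int f(I)\Lambda_I\,d\nu\Big)^2\le\eta:=Ch^4b^h/r .$$

*Proof.* With $k=qr$, we have $u(a_I=0)=\prod_{l=0}^{|I|-1}\{1-k/(r'-l)\}\ge b^{-h}$. This gives the first claim and $\mathbb E_u\Lambda_I^2\le b^h$.

Intersecting pairs $(I,I')$ have $\nu\otimes\nu$-mass at most $\sum_i\nu\{I:i\in I\}^2\le h^2/r$. For each such pair, $|\mathbb E_u\Lambda_I\Lambda_{I'}|\le b^h$.

For disjoint pairs,
$$\mathbb E_u\Lambda_I\Lambda_{I'}=\prod_{l=0}^{|I'|-1}\frac{1-k/(r'-|I|-l)}{1-k/(r'-l)}-1 .$$
Each factor lies in $[1-Ch/r,1]$, so the absolute value is at most $Ch^2/r$. These pairs have mass at most $h^2$. Expanding the square and adding the two contributions proves the lemma. ∎

By the choice of $h$, $e^{2h}b^h\eta=Ch^4r^{-1/2}\to0$.

**Step 4: the weights and the bias.** Apply Lemma A2 with $u=u_j$ and $f=g$, taking for $\nu$ the law of $B_t$ given $J_t=j$, restricted to $|B_t|<h$. Its hypotheses hold by (3). We obtain $\mathbb E_{u_j}(w_j-\gamma_j)^2\le\eta$, and so
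$$u_j(w_j<1/4)\le16\eta.$$

Take $Z_j=Y_j/\max(w_j,e^{-h})$, so that $\Sigma/s$ is the estimator (1). Since $u_{j,B}\le b^hu_j$,
$$\mathbb E_{u_{j,B}}Z_j^2\le16+16e^{2h}b^h\eta.$$
Thus (4) holds for large $r$.

The expectation of (1) is $m^{-1}\sum_j\mathbb E_{u_j}(w_jZ_j)$. Its absolute bias is therefore at most $\max_ju_j(w_j<e^{-h})$. There are two cases.

- If $r\varepsilon\le1/2$, then $w_j\ge \Pr(B_t=\emptyset\mid J_t=j)\ge(1-r\varepsilon)^T\ge e^{-2Tr\varepsilon}\ge e^{-h}$. The bias is zero.
- If $r\varepsilon>1/2$, then $s\le h$. For large $r$, the squared bias is at most $(16\eta)^2\le1/h\le1/s$.

**Step 5: the term $W_v$.** Fix $t\ne v$ and condition on all draws except $J_v$. This fixes $J_t=j$ and $B_t'$, and we may assume $|B_t'|<h$. Let $I=I_t\setminus B_t'$, and define $\Lambda_I$ relative to $u=u_{j,B'_t}$. When $|B_t|<h$,
$$z_j(B_t)-z_j(B_t')=\mathbb E_u(Z_j\Lambda_I).$$

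Let $\nu$ be $T$ times the law of $I$, restricted to $1\le|I|<h$. Its total mass is at most $Tr\varepsilon$, and $\nu\{I:i\in I\}\le T\varepsilon$. By (3), Lemma A2 applies. Taking $f(I)$ to be the sign of $\mathbb E_u(Z_j\Lambda_I)$, the Cauchy–Schwarz inequality and (4) give
$$\int|\mathbb E_u(Z_j\Lambda_I)|\,d\nu\le5\sqrt\eta .$$
Each term of $W_v$ therefore has mean at most $5\sqrt\eta/T$, and $\mathbb EW_v\le5\sqrt\eta$.

Also, $W_v\le10H$, where $H$ counts the draws $t\ne v$ with $I_t\neq\emptyset$. Given $J_v$, this count is binomial with mean at most $h/2$, so $\mathbb EH^3\le Ch^3$. Hence
$$\mathbb EW_v^2\le(\mathbb EW_v)^{1/2}(\mathbb EW_v^3)^{1/2}\le C\eta^{1/4}h^{3/2}\to0 .$$
Together with (5) and Step 4, this bounds the mean squared error of (1) by $C/s\le Cr\varepsilon/\log r$. ∎

### A.4 Proof of Theorem 4.2: upper bound for $D=1$

We need a variance form of the Brascamp–Lieb inequality for slices of the cube (see Barthe et al. 2011). We include a proof.

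**Lemma A3.** Let $u$ be uniform over patterns with a given number of ones. Let $I$ be a random set of coordinates with $\Pr(i\in I)\le\varepsilon$ for all $i$. Then every function $Z$ satisfies
$$\mathbb E_I\operatorname{Var}_u\{\mathbb E_u(Z\mid a_I)\}\le2\varepsilon\operatorname{Var}_uZ .$$

*Proof.* Let $\Delta=\sum_\sigma(1-\sigma)$, summed over all transpositions of coordinates. This operator is positive semidefinite on $L^2(u)$, its kernel consists of the constants, and it commutes with every permutation. Conditioning on $a_I$ averages over the permutations of the complement of $I$, so it preserves the eigenspaces of $\Delta$. It therefore suffices to treat an eigenfunction $f$ with eigenvalue $\mu>0$.

Writing $f_I=\mathbb E_u(f\mid a_I)$, we have
$$2\mu\|f_I\|^2=\sum_\sigma\|(1-\sigma)f_I\|^2=\sum_\sigma\langle(1-\sigma)f,(1-\sigma)f_I\rangle .$$
Only transpositions that meet $I$ contribute. By the Cauchy–Schwarz inequality,
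$$2\mu\|f_I\|^2\le\sum_{\sigma\text{ meets }I}\|(1-\sigma)f\|^2.$$
Each transposition meets $I$ with probability at most $2\varepsilon$, so the right side has expectation at most $2\varepsilon\cdot2\mu\|f\|^2$. ∎

*The design.* Write $q=q_1$, $k=qr$, and $s=\lfloor\min(p,1-p)/\varepsilon\rfloor$. If $s=0$, use the estimator zero. Otherwise draw $J_1,\dots,J_s$ and define $B_t$ as before.

Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(q)$ variables, and set $A_i=\xi_i$ on the shared units. Complete each $N^t$ uniformly to a pattern with $k$ ones when this is possible, and with zeros otherwise. Since $sr\le\min(p,1-p)n$, the remaining units can be assigned to meet the budget.

*The weights.* Let $P_\ell$ be the Binomial$(\ell,q)$ mass function, and let $|\xi_B|$ count the ones in $\xi_B$. The density of $a_B$ under $u_j$, relative to the law of $\xi_B$, is
$$\rho_B=P_{r-|B|}(k-|\xi_B|)/P_r(k).$$
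It vanishes when completion is impossible. The identity
$$(x+1)P_{\ell+1}(x+1)+(\ell+1-x)P_{\ell+1}(x)=(\ell+1)P_\ell(x)$$
shows that $(\ell+1)\max_xP_\ell(x)$ is nondecreasing in $\ell$. Since $k$ is the mode of $P_r$, it follows that
$$(1-|B|/r)\,\rho_B\le1.\tag{6}$$

Put $g_t=1-|B_t|/r$ and $\gamma_j=\mathbb E(g_t\mid J_t=j)\ge1-s\varepsilon\ge1/2$. Let $Z_j=Y_j/\gamma_j$, and define
$$\hat\tau=\frac1s\sum_tH_t,\qquad H_t=g_t\,\rho_{B_t}Z_{J_t}(A).$$
By (6), $|H_t|\le2$. Writing $J$ for all the draws, we have, for $I\subseteq B_t$,
$$\mathbb E(H_t\mid J,\xi_I)=g_t\,\rho_I\,\mathbb E_{u_{J_t}}(Z_{J_t}\mid a_I=\xi_I).\tag{7}$$
Taking $I=\emptyset$ shows that $\hat\tau$ is unbiased.

*The conditional variance.* Let $t\ne v$, $I=N^t\cap N^v$, and $\omega=|I|/r$. Given $J$ and $\xi_I$, the variables $H_t$ and $H_v$ are independent. Their covariance given $J$ is thus at most the average of the variances of (7) for $t$ and for $v$.

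If $\omega=1$, both variables vanish. Otherwise $g_t\le1-\omega$, and (6) gives $\rho_I\le1/(1-\omega)$ and $\operatorname{Var}\rho_I\le\omega/(1-\omega)$. Splitting $Z_{J_t}$ into its mean and its centered part, the variance of (7) given $J$ is at most
$$8\omega+2\operatorname{Var}_{u_{J_t}}\{\mathbb E_{u_{J_t}}(Z_{J_t}\mid a_I)\}.$$
By Lemma A3, its average over $J_v$ is at most $8\varepsilon+16\varepsilon$. Therefore
$$\mathbb E\operatorname{Var}\Big(\sum_tH_t\,\Big|\,J\Big)\le4s+24s^2\varepsilon\le16s.$$

*The conditional mean.* This equals $\sum_tg_t\,\mathbb E_{u_{J_t}}Z_{J_t}$. Deleting draw $v$ removes one term of size at most 2. It raises the other $g_t$ by at most 1 in total, because each member of $N^v$ ceases to be shared for at most one other draw. The sum thus changes by at most 4, and the Efron–Stein inequality bounds its variance by $16s$.

Hence $\operatorname{Var}\hat\tau\le32/s\le C\varepsilon$. ∎

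### A.5 Proof of Proposition 4.5

In this section, constants may also depend on $L$ and on the fixed functions and tolerances introduced below. Fix a tuple $S_1,\dots,S_D$. Define the *load* $X_i\in\mathbb N_0^D$ of intervention unit $i$ by $X_{id}=|\{j\in S_d:i\in N_j\}|$. Let $U,U_1,\dots,U_n$ be independent uniform variables on $(0,1)$.

**Lemma A4.** Suppose $f(x,u)$ changes by at most a constant when $u$ changes, or when one coordinate of $x$ changes by one. For each $\zeta>0$ and all large $n$,
$$\Pr\Big\{\Big|\frac1n\sum_if(X_i,U_i)-\mathbb Ef(X,U)\Big|>\zeta\Big\}\le2e^{-cn}.$$
The same holds if one target unit is removed from the tuple.

*Proof.* The coordinates of $X_i$ are independent Binomial$(s_d,r/n)$ variables. They converge in law to those of $X$, and their means converge. Since $f$ is Lipschitz in $x$, we get $\mathbb Ef(X_i,U_i)\to\mathbb Ef(X,U)$.

Reveal the members of the sampled key sets one at a time, and then the $U_i$. This takes $O(n)$ steps. For two possible values of the next member, transposing them couples the remaining choices so that the completed key sets differ by at most one swap. The Doob martingale of $\sum_if(X_i,U_i)$ therefore has bounded increments, and the Azuma–Hoeffding inequality applies. ∎

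*Proof of (a).* Let $\varphi'$ satisfy (2) at $L'$. Put $\varphi(x)=\mathbb E\varphi'(x+X'')$, where $X''$ has independent Poisson$(\delta L_d')$ coordinates. Then $\varphi$ satisfies (2) at $L$.

Since $X''$ has full support, $0<\varphi(0)<1$, and $0<\varphi(e_d)<1$ whenever $0<q_d<1$. If $q_d\in\{0,1\}$, then $\varphi(x)=q_d$ whenever $x_d\ge1$.

Write $|L|=\sum_dL_d$. Choose $\zeta>0$ such that
$$e^{-|L|}\min\{\varphi(x),1-\varphi(x)\}\ge(2+|L|)\zeta$$
for $x=0$ and for each $x=e_d$ with $0<q_d<1$.

Start from the assignment $a_i=\mathbb 1\{U_i\le\varphi(X_i)\}$. By Lemma A4, outside an event of probability $Ce^{-cn}$:

1. The number treated is within $\zeta n$ of $pn$.
2. Among the units with load zero, at least $(1+|L|)\zeta n$ are treated and at least as many are untreated.

Now take $j\in S_d$ with $0<q_d<1$. The set $N_j$ is independent of the $U_i$ and of the loads $X_i^{-j}$ computed without $j$. On $N_j$ we have $X_i=X_i^{-j}+e_d$. Consider the three functions
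$$\mathbb 1\{u\le\varphi(x+e_d)\},\qquad \mathbb 1\{x=0,\ u\le\varphi(e_d)\},\qquad \mathbb 1\{x=0,\ u>\varphi(e_d)\}.$$
Apply Lemma A4 to them with the loads $X^{-j}_i$, and then apply Hoeffding's inequality to the sample $N_j$, each time with tolerance $\zeta/2$. Outside an event of probability $Ce^{-cr}$:

3. The number treated in $N_j$ is within $\zeta r$ of $q_dr$.
4. Among the members of $N_j$ that lie in no other sampled key set, at least $\zeta r$ are treated and at least $\zeta r$ are untreated.

By a union bound, all these properties hold for all such $j$ with probability at least $1-Cne^{-cr}$.

Properties 3 and 4 let us correct each dose exactly by switching unshared units, which affects no other sampled key set. Doses 0 and 1 are already exact. At most $\zeta r\sum_ds_d\le|L|\zeta n$ units are switched. Properties 1 and 2 then let us restore the total to $pn$ by switching units with load zero. ∎

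*Proof of (b).* We have $\mathbb E\{X_d\varphi(X)\}=L_d\,\mathbb E\varphi(X+e_d)$. Consider the set of vectors
$$\big(\mathbb E\varphi(X),\ \mathbb EX_1\varphi(X),\ \dots,\ \mathbb EX_D\varphi(X)\big),\qquad \varphi:\mathbb N_0^D\to[0,1].$$
It is convex, and it is compact by a diagonal argument and dominated convergence. Since $L\notin\mathcal L$, it omits $(p,L_1q_1,\dots,L_Dq_D)$.

Separate this point strictly from the set by a linear functional with coefficients $t_0,\dots,t_D$, and put $\psi(x)=t_0+\sum_dt_dx_d$. Taking $\varphi=\mathbb 1(\psi>0)$ gives, for some $\zeta>0$,
$$\mathbb E\psi(X)_+\le t_0p+\sum_dt_dL_dq_d-2\zeta .$$

If a tuple is feasible through $a$, then for large $n$,
$$\frac1n\sum_i\psi(X_i)_+\ge\frac1n\sum_ia_i\psi(X_i)=t_0p+\sum_dt_dq_d\frac{s_dr}{n}>\mathbb E\psi(X)_++\zeta .$$
By Lemma A4, this has probability at most $2e^{-cn}$. The number of tuples is at most
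$$m^{\sum_ds_d}\le \exp\{|L|\,n(\log m)/r\}=e^{o(n)}.$$
A union bound completes the proof. ∎

### A.6 Proof of Theorem 4.4

*Finiteness.* Let $z=1$ if some dose equals 1, and $z=0$ otherwise. Set $\varphi(x)=z$ whenever $\sum_dx_d\ge2$. The dose equations in (2) become
$$e^{-|L|}\varphi(e_d)+(1-e^{-|L|})z=q_d.$$
For small $L$ they have solutions in $[0,1]$, because each $q_d$ is either interior or equal to $z$. The remaining equation determines $\varphi(0)$, which tends to $p$ as $L\to0$. Thus $\mathcal L\ne\emptyset$ and $V<\infty$.

*Positivity.* For $L\in\mathcal L$, (2) gives
$$L_d|q_d-p|=|\operatorname{Cov}\{X_d,\varphi(X)\}|\le\sqrt{L_d\,p(1-p)}.$$
So $L_d$ is bounded on $\mathcal L$ whenever $q_d\neq p$, and then $V>0$.

*Upper bound.* Take $L$ as in Proposition 4.5(a). Choose a uniformly random tuple $S_1,\dots,S_D$, which is possible since $mr/n\to\infty$. If it is feasible, implement a corresponding assignment and report
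$$\hat\theta=\sum_d\frac{\lambda_d}{s_d}\sum_{j\in S_d}Y_j^{\rm obs}.$$
Otherwise use any assignment and report zero.

On feasible tuples, $\hat\theta$ equals a linear combination of means of potential outcomes over disjoint simple random samples. That combination is unbiased for $\theta$. Neyman's variance formula bounds its variance, and so the risk is at most
$$\frac m{m-1}\sum_d\frac{\lambda_d^2}{s_d}+\Big(\sum_d|\lambda_d|\Big)^2\Pr(\text{infeasible}\mid\mathcal N).$$

Assumption 3 implies $\log n=o(r)$. By Proposition 4.5(a) and Markov's inequality, the last probability is $o_P(r/n)$. Hence
$$\frac nrR_{\rm str}\le\sum_d\frac{\lambda_d^2}{L_d}+o_P(1).$$
The sum can be made arbitrarily close to $V$ by the choice of $L'$ and $\delta$.

*Lower bound.* There is nothing to prove if $V=0$, so fix $0<v<V$. Let $s_d(a)$ count the units that receive dose $q_d$ under $a$, and put $\hat L_d(a)=s_d(a)r/n$. We claim that, with probability tending to one,
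$$\sum_d\lambda_d^2/\hat L_d(a)>v\quad\text{for every }a\in\Omega.\tag{8}$$

Suppose (8) fails at $a$. Round each $\lambda_d^2/\hat L_d(a)$ up to a positive multiple of $(V-v)/(2D)$, and call the result $\lambda_d^2/L_d$. Then $L\le\hat L(a)$, so some tuple is feasible at $L$. Also $\sum_d\lambda_d^2/L_d<V$, so $L\notin\mathcal L$. The possible values of $L$ form a finite set that does not depend on $n$. Proposition 4.5(b) therefore proves the claim.

Fix a network satisfying (8). For each dose independently, give the $m$ outcomes the prior of Lemma A1(a) with $\alpha=\sqrt{n/r}$. Set the outcomes at all other doses to zero. The posterior variances add across doses, and
$$\frac{(1-s/m)^2}{\alpha+s}\ge\frac1{\alpha+s}-\frac2m.$$
Given any assignment $a$, the Bayes risk multiplied by $n/r$ is therefore at least
$$\frac{\alpha}{\alpha+1}\sum_d\frac{\lambda_d^2}{\hat L_d(a)+1/\alpha}-\frac{2n}{mr}\sum_d\lambda_d^2 .$$

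If $\hat L_d(a)\le\lambda_d^2/(2v)$ for some $d$, that term of the first sum alone exceeds $v$ for large $n$. Otherwise all $\hat L_d(a)$ are bounded away from zero, and (8) shows that the first sum is at least $v-o(1)$. The display is thus at least $v-o(1)$, uniformly in $a$.

Averaging over any design gives $(n/r)R_{\rm str}\ge v-o(1)$. Letting $v\uparrow V$ completes the proof. ∎
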